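# Exact Limits of Decaying Active Probing in Stable Linear-Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probing signal can expose the hidden interactions of a repeated network game, but it must fade if play is to remain undisturbed. We determine how fast it may fade. We consider stable, controllable linear-quadratic games with i.i.d. zero-mean decision perturbations of finite fourth moment, and probing power of order $t^{-\epsilon}$ with $\epsilon>0$. For $N$ players and bounded perturbations, Xin et al. obtained consistency and exact support recovery when $\epsilon<1/(3(N+2))$. We give a necessary and sufficient condition for consistent recovery at every $\epsilon>0$. When it holds, Gaussian probing and one estimator, which knows neither $\epsilon$ nor the perturbation law, give almost-sure consistency and the exact support after a finite random time. When it fails, no probing policy with that decay, even with feedback, allows consistent estimation on a neighborhood of the game. The condition always holds for $\epsilon\le1$, and this range cannot be enlarged for any $N\ge2$. For $\epsilon>1$ the total probing energy is finite, and the condition depends on the fractional smoothness of the perturbation law. It can hold even though the smallest eigenvalue of the information matrix stays bounded. For $\epsilon>1$ we give no convergence rate.

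*Index Terms:* Network games, topology recovery, decaying active probing, support recovery, Hellinger distance.

## I. Introduction

To predict or steer a population of strategic players, one needs to know who influences whom. Linear-quadratic network games encode this information in an interaction matrix, which determines both the equilibrium and the effect of targeted incentives [1], [2]. The matrix is seldom known. An operator can learn it by applying small incentives and watching the responses. Incentives are costly and disturb the players, so they should be withdrawn as quickly as learning permits.

Xin, Zhang, Lei, Zhao and Hong [3] studied this problem for best-response play under Gaussian probing of variance $t^{-\epsilon}$. Their main result for perturbed play [3, Theorem 4] assumes stability, controllability and bounded i.i.d. perturbations. It states that a reweighted sparse estimator is almost surely consistent and eventually finds the exact support, provided that $0\le\epsilon<1/(3(N+2))$. This permits only very slow decay in a large network.

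General identification theory goes further. Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of the information matrix. Lai and Wei [4] proved that least squares is consistent if $\lambda_{\min}(n)\to\infty$ and $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$. Improving on [5], Wang and Zhu [6] obtained support recovery under this condition by thresholding. With a lower bound of order $n^{1-\epsilon}$ on $\lambda_{\min}(n)$, these results reach $\epsilon<1$. The recent vanishing-excitation scheme of [7] also makes $\lambda_{\min}(n)$ diverge, and the set-membership rates of [8] rest on persistent excitation. For $\epsilon>1$, however, $\lambda_{\min}(n)$ stays bounded unless the perturbations excite the whole network by themselves.

A different literature suggests that bounded $\lambda_{\min}(n)$ need not prevent recovery. Kakutani's theorem [9] decides through Hellinger distances when two product measures are mutually singular. Shepp [10] applied it to translates of an i.i.d. sequence and showed that some square-summable shifts are detectable when the Fisher information is infinite. Finer classes of shifts are treated in [11], [12]. These results compare two specified hypotheses under a known noise law. Adaptation to an unknown law has been studied in location and regression models [13], [14], [15]. Here we must estimate a matrix from dependent, vanishing regressors, under an unknown multivariate law that may be smooth in some directions and singular in others.

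Under the stability, moment and controllability assumptions of Section III, which are weaker than those of [3, Theorem 4], our contributions are as follows. First, we characterize recoverability for every $\epsilon>0$ (Theorem 1). The range that is valid for all games is exactly $\epsilon\le1$, while individual games can have any threshold in $[1,\infty]$. Second, we show that if the condition fails, then no feedback design with the same decay can help (Theorem 2). Third, we construct one estimator that achieves almost-sure consistency and finite-time exact support recovery whenever the condition holds (Theorem 3). This estimator settles what is possible and is not meant to be computationally efficient. For $\epsilon\le1$ we also show that thresholded least squares suffices, with an explicit rate (Theorem 4).

Section II describes the model. Section III gives the recoverability condition and the impossibility result, and Section IV gives the estimators. Section V computes the threshold in examples, Section VI concludes, and the appendices contain the longer proofs.

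## II. Problem Formulation

We use the model of [3]. Player $i\in\{1,\dots,N\}$ has payoff
$$\alpha_ix_i-\tfrac12x_i^2+\sum_{j\ne i}g_{ij}x_ix_j .$$
The vector $\alpha$ and the matrix $G=[g_{ij}]$ are unknown, and $\operatorname{diag}G=0$. With probing and decision perturbations, best-response play follows
$$x_{t+1}=\alpha+Gx_t+Bu_t+w_{t+1},\qquad t\ge0. \tag{1}$$
Here $x_0$ is deterministic, and the known diagonal $0$–$1$ matrix $B$ selects the probed players. When $I-G$ is invertible, the Nash equilibrium is $x^*=(I-G)^{-1}\alpha$. Setting
$$y_t=x_{t+1}-Bu_t,\qquad z_t=(1,x_t^\top)^\top,\qquad \Theta=[\alpha,G]$$
gives $y_t=\Theta z_t+w_{t+1}$. The information matrix is $\sum_{t=1}^nz_tz_t^\top$.

Fix $\epsilon>0$, and put $\sigma_0=1$ and $\sigma_t=t^{-\epsilon/2}$ for $t\ge1$. The Gaussian probing signal of [3] has a deterministic $u_0$ and
$$u_t=\sigma_tv_t,\qquad t\ge1, \tag{2}$$
where the $v_t$ are i.i.d. $\mathcal N(0,I)$ and independent of the perturbations.

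More generally, a *policy* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and of auxiliary randomness independent of the perturbations. It has *decay $\epsilon$* at a game if $\sup_{t\ge0}\sigma_t^{-2}\,\mathbb E\|u_t\|^2<\infty$ in that game.

**Definition 1.** Fix $B$, $x_0$ and the perturbation law. The game $(\alpha,G)$ is *$\epsilon$-recoverable* if there are a policy with decay $\epsilon$ at $(\alpha,G)$ and estimators $\hat G_n$ such that $\hat G_n\to G'$ in probability in every zero-diagonal game $(\alpha',G')$ in some neighborhood of $(\alpha,G)$. The estimator $\hat G_n$ may use $x_0,\dots,x_n$, the auxiliary randomness and the perturbation law.

The definition asks for little, which strengthens the impossibility result. Our positive result delivers more than it asks.

**Example 1.** In the demand-response setting of [3], suppose that some players are automated devices. They respond without error, and only to incentives and to one another. The other players are households, which respond to everyone and make random errors. Household errors never move the devices, so the influence of devices on households must be learned by probing. We ask whether incentives of finite total energy can reveal it.

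Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The positive constants $c,C$ may change between occurrences. They may depend on the game, the perturbation law, the policy and $\epsilon$, but not on time.

## III. Identifiability and Exact Decay Thresholds

This section states the recoverability condition and then examines what a decaying input does to the trajectory.

### A. Recoverability Conditions

**Assumption 1.** The spectral radius of $G$ is less than one.

**Assumption 2.** The $w_t$ are i.i.d. with law $\mu$, mean zero and $\mathbb E\|w_t\|^4<\infty$. Their covariance $\Sigma$ may be singular.

**Assumption 3.** The pair $(G,[B,\Sigma])$ is controllable.

In [3] the perturbations are bounded and $(G,B)$ is controllable, so Assumptions 2 and 3 hold there.

Let $H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le2$ define the Hellinger distance. We use the following standard facts [16]. Total variation and relative entropy satisfy $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. The distance $H$ does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence.

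Write $\nu+a$ for the translate of $\nu$ by $a$, and set $h(a)=H(\mu,\mu+a)$. Then $h(-a)=h(a)$ and $h(a+a')\le h(a)+h(a')$. Define
$$\mathcal R=\operatorname{range}[\Sigma,G\Sigma,\dots,G^{N-1}\Sigma],$$
$$\mathcal S_\epsilon=\Big\{a\in\mathbb R^N:\ \int_0^1\frac{h(sa)^2}{s^{1+2/\epsilon}}\,ds<\infty\Big\},$$
$$\mathcal K_\epsilon=\{\Delta\in\mathbb R^{N\times N}:\ \operatorname{diag}\Delta=0,\ \ \Delta\mathcal R=\{0\},\ \ \operatorname{range}\Delta\subseteq\mathcal S_\epsilon\}.$$
The perturbations excite the subspace $\mathcal R$. The set $\mathcal S_\epsilon$ collects the directions in which $\mu$ is smooth enough to hide shifts of size $\sigma_t$.

**Theorem 1.** *Under Assumptions 1–3, for every $\epsilon>0$, the game is $\epsilon$-recoverable if and only if $\mathcal K_\epsilon=\{0\}$.*

*Proof.* We use Theorems 2 and 3 below, whose proofs do not depend on this one.

Suppose that $0\ne\Delta\in\mathcal K_\epsilon$, and fix a policy with decay $\epsilon$. For all small $\theta\neq0$, Theorem 2 gives a nearby game with matrix $G+\theta\Delta$ whose law is within $1/2$ of the original law in total variation. Consistency in both games would make the probability of $\{\|\hat G_n-G\|<\|\theta\Delta\|/2\}$ tend to $1$ in one game and to $0$ in the other. This is impossible.

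For the converse, note that $\mathcal K_\epsilon=\{0\}$ is an open condition on $G$. Indeed, suppose that $G_m\to G$ and that $\Delta_m$ is a unit-norm element of the space $\mathcal K_\epsilon$ belonging to $G_m$. The relations $\Delta_mG_m^j\Sigma=0$ pass to the limit, and $\mathcal S_\epsilon$ is a fixed subspace by Lemma 1. Hence any limit point of $\Delta_m$ is a nonzero element of $\mathcal K_\epsilon$. Assumptions 1 and 3 are also open conditions, so Theorem 3 applies throughout a neighborhood. ∎

The next lemma records the properties of $\mathcal S_\epsilon$ that we need.

**Lemma 1.** *Under Assumption 2, $\mathcal S_\epsilon$ is a linear subspace of $\operatorname{range}\Sigma\subseteq\mathcal R$, and $\mathcal S_\epsilon=\{0\}$ for $\epsilon\le1$. The nondecreasing function $\bar h(s)=\sup\{h(a):a\in\mathcal S_\epsilon,\ \|a\|\le s\}$ satisfies*
$$\bar h(\lambda s)\le(1+\lambda)\bar h(s)\quad(\lambda\ge0),\qquad \int_0^\infty\frac{\bar h(s)^2}{s^{1+2/\epsilon}}\,ds<\infty. \tag{3}$$

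*Proof.* Since $h$ is bounded, even and subadditive, $\mathcal S_\epsilon$ is a subspace and the first part of (3) holds. If $a\notin\operatorname{range}\Sigma$, then $\mu$ and $\mu+sa$ live on disjoint affine subspaces. Thus $h(sa)^2=2$ for $s>0$, and $a\notin\mathcal S_\epsilon$.

For $a\ne0$, choose $\omega$ with $\omega^\top a\ne0$ at which the characteristic function $\hat\mu$ is nonzero. For small $s>0$,
$$2h(sa)\ge|\hat\mu(\omega)|\,|1-e^{\mathrm is\omega^\top a}|\ge cs .$$
The defining integral therefore diverges when $\epsilon\le1$.

Finally, let $a$ belong to an orthonormal basis of $\mathcal S_\epsilon$, and let $0\le r\le s$. Square the inequality $h(ra)\le h(r'a)+h((r-r')a)$ and average over $r'\in[0,s]$. This gives $h(ra)^2\le6s^{-1}\int_0^sh(r'a)^2dr'$. Subadditivity over the basis and Fubini's theorem yield the second part of (3). ∎

For $0<p<1$, the fractional Sobolev space $W^{p,2}(\mathbb R)$ consists of the $g\in L^2(\mathbb R)$ with $\int_0^\infty\|g(\cdot+s)-g\|_{L^2}^2\,s^{-1-2p}ds<\infty$.

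**Corollary 1.** *Under Assumptions 1–3, the following hold.*

(a) *If $0<\epsilon\le1$, or if $\mathcal R=\mathbb R^N$, then the game is $\epsilon$-recoverable.*

(b) *Let $\epsilon>1$ and $\mathcal R\ne\mathbb R^N$, and let the players' perturbations be mutually independent. The game is $\epsilon$-recoverable if and only if no player's perturbation has a density $f$ with $\sqrt f\in W^{1/\epsilon,2}(\mathbb R)$.*

(c) *For each $N\ge2$, some game satisfying the assumptions of [3] is not $\epsilon$-recoverable for any $\epsilon>1$.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 1.

For (b), let $e_i$ be the coordinate vectors. Independence and marginalization give $h(a)\ge h(a_ie_i)$. So if $\mathcal K_\epsilon\ne\{0\}$, then some $e_i$ lies in $\mathcal S_\epsilon$. Conversely, let $e_i\in\mathcal S_\epsilon\subseteq\mathcal R$ and $0\ne q\in\mathcal R^\perp$. Then $q_i=0$, and $e_iq^\top\in\mathcal K_\epsilon$.

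If $e_i\in\mathcal S_\epsilon$, then (3) gives $h(se_i)\to0$ as $s\to0$. The $i$th marginal is then a total-variation limit of its Gaussian smoothings, so it has a density $f$. For a marginal with density $f$, we have $h(se_i)=\|\sqrt f(\cdot+s)-\sqrt f\|_{L^2}$. This proves (b).

For (c), take $G=0$ and $B=I$. Perturb only player 1, with density proportional to $(1-x^2)^2$ on $[-1,1]$. The square root of this density is Lipschitz and compactly supported, so (b) applies. ∎

### B. Decaying Probing Signals and Convergence Preservation

Write $x_t-x^*=\eta_t+\chi_t$, where
$$\eta_t=\sum_{j=0}^{t-1}G^jw_{t-j}\in\mathcal R,\qquad \chi_t=G^t(x_0-x^*)+\sum_{j=0}^{t-1}G^{t-1-j}Bu_j .$$
Let $Q$ be the orthogonal projection onto $\mathcal R^\perp$, and put
$$\xi_t=Q(x_t-x^*)=Q\chi_t .$$
Under (2), the processes $\chi$ and $\xi$ are Gaussian and independent of the perturbations. Fix $\varrho\in(0,1)$ with $\|G^j\|\le C\varrho^j$.

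We use a theorem of Kolmogorov and Rozanov [17]: for jointly Gaussian vectors $X,X'$, the absolute correlation of square-integrable functions $F(X)$ and $F'(X')$ is at most the largest correlation between linear functions of $X$ and of $X'$.

**Lemma 2.** *Let Assumptions 1–3 hold. For every policy with decay $\epsilon$, we have $\mathbb E\|\chi_t\|^2\le C\sigma_t^2$. Under (2), $\operatorname{Cov}\xi_t\succeq c\sigma_t^2I$ on $\mathcal R^\perp$ for $t>N$, and all square-integrable matrix-valued $X_t=F_t(w_{t+1},\xi_t)$ satisfy*
$$\mathbb E\Big\|\sum_{t=N+1}^m(X_t-\mathbb EX_t)\Big\|^2\le C\sum_{t=N+1}^m\mathbb E\|X_t\|^2, \tag{4}$$
*where $C$ does not depend on $m$ or on the $F_t$.*

*Proof.* For $j\le t$ we have $\sigma_j\le(1+t-j)^{\epsilon/2}\sigma_t$. Minkowski's inequality gives the first claim. Under (2), for $t>N$,
$$\operatorname{Cov}\xi_t\succeq\sigma_t^2\sum_{j=0}^{N-1}QG^jBB^\top(G^j)^\top Q .$$
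Every $q\in\mathcal R^\perp$ has $q^\top G^j\Sigma=0$ for all $j$. By Assumption 3, the sum is therefore positive definite on $\mathcal R^\perp$.

Since $\mathcal R$ is $G$-invariant, $\operatorname{Cov}(\xi_t,\xi_s)=QG^{t-s}\operatorname{Cov}\xi_s$ for $t>s>N$. The largest linear correlation of $\xi_t$ and $\xi_s$ is thus at most
$$C\varrho^{t-s}\sigma_s/\sigma_t\le C\varrho^{t-s}(1+t-s)^{\epsilon/2},$$
which is summable in $t-s$. Integrate out the independent variables $w_{s+1}$ and $w_{t+1}$, apply the Kolmogorov–Rozanov theorem to each entry, and sum over $s,t$. This proves (4). ∎

The next result shows that probing preserves convergence, and explains why excitation-based arguments stop at $\epsilon=1$. For bounded perturbations, its statement on averages is contained in [3, Theorem 5].

**Proposition 1.** *Under Assumptions 1–3 and (2), almost surely $\chi_t\to0$ and $n^{-1}\sum_{t=1}^nx_t\to x^*$. If $\epsilon>1$, then $\sum_t(\|u_t\|^2+\|\chi_t\|^2)<\infty$ almost surely. If also $\mathcal R\ne\mathbb R^N$, then $\sup_n\lambda_{\min}(n)<\infty$ almost surely.*

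*Proof.* Gaussianity gives $\mathbb E\|\chi_t\|^p\le C_p\sigma_t^p$, which is summable for large $p$. Hence $\chi_t\to0$. Moreover, $(I-G)\sum_{t=1}^n\eta_t=\sum_{t=1}^nw_t-G\eta_n=o(n)$ almost surely. For $\epsilon>1$, the stated series has finite expectation. For a unit vector $q\in\mathcal R^\perp$, testing the information matrix against $(-q^\top x^*,q^\top)^\top$ gives $\lambda_{\min}(n)\le\sum_t\|\chi_t\|^2$. ∎

We now show that a small change of $G$ along $\mathcal K_\epsilon$ is almost invisible, even from the entire infinite record.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\Delta\in\mathcal K_\epsilon$, and fix a policy with decay $\epsilon$ at $(\alpha,G)$. The games $(\alpha-\theta\Delta x^*,\,G+\theta\Delta)$, $\theta\in\mathbb R$, have zero diagonal, the same spectrum and the same equilibrium. Let $\mathbb P_\theta$ be the corresponding joint law of the auxiliary randomness and the infinite trajectory. Then*
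$$\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le C|\theta|^{2/(3\epsilon)},\qquad|\theta|\le1 .$$

*Proof.* Each transition is shifted by a vector in $\mathcal S_\epsilon$ of size about $|\theta|\sigma_t$. By (3), the squared Hellinger distances of these shifts have a small expected sum, and a stopping argument handles the feedback. The details are in Appendix A. ∎

If $\Delta_{ij}\ne0=g_{ij}$, as in Corollary 1(c), these games differ in whether the edge $(i,j)$ is present. In that case support recovery is impossible as well.

## IV. Topology Recovery Under Decision Perturbations

We turn to an estimator that works whenever $\mathcal K_\epsilon=\{0\}$. It uses a long record to learn the perturbation law and the part of $\Theta$ that the perturbations excite. It then returns to the first few transitions, where the probing was strongest, to estimate the rest. The first step is so accurate that the second behaves as if the law were known.

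Let
$$\mathcal T=\{[a,\Delta]\in\mathbb R^{N\times(N+1)}:\operatorname{diag}\Delta=0\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Let $\varphi_k$ be the density of $\mathcal N(0,k^{-2}I)$ on $\mathbb R^N$. Let $D_1,D_2,\dots$ be independent standard Brownian motions in $\mathbb R^N$, independent of the data. They randomize the computation and are never applied to the players. The *variance* of a random matrix means its mean squared distance from its mean.

---

**Algorithm 1: Recovery With an Unknown Perturbation Law**

Run stage $k=1,2,\dots$ once the pairs $(y_t,z_t)$ with $1\le t\le n_k:=2^{k^2}$ are available. Keep its output until the next stage.

1. On $\mathcal T$, form the positive semidefinite operator
$$\mathcal M_k\Gamma=\Pi\Big(\Gamma\,\frac1{n_k}\sum_{t=1}^{n_k}z_tz_t^\top\Big).$$
Let $\hat P_k$ be its spectral projection for the eigenvalues that are at most $1/k$.
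2. Let $\hat\Theta_k^0$ minimize $\sum_{t=1}^{n_k}\|y_t-\Gamma z_t\|^2$ over $\Gamma\in\mathcal T$ with $\hat P_k\Gamma=0$.
3. Set $\hat f_k(x)=n_k^{-1}\sum_{t=1}^{n_k}\varphi_k(x-y_t+\hat\Theta_k^0z_t)$.
4. Give $Z\in\mathcal T$ the density proportional to
$$e^{-\|Z\|}\prod_{t=1}^k\hat f_k\big(y_t+D_t(k^{-2})-(\hat\Theta_k^0+\hat P_kZ)z_t\big). \tag{5}$$
Compute the mean $\hat m_k$ and the variance $\hat V_k$ of $\hat\Theta_k^0+\hat P_kZ$.
5. Return the interaction block of $\hat m_k$, after setting to zero every entry of modulus at most $\hat V_k^{1/8}+1/k$.

---

**Theorem 3.** *Let Assumptions 1–3 hold, let the probing be (2) with $\epsilon>0$, and suppose that $\mathcal K_\epsilon=\{0\}$. Almost surely, the output of Algorithm 1 converges to $G$, and it has exactly the support of $G$ from some finite time on.*

*Proof.* The key step is a rigidity property: if adding $\Delta\xi_t$ to the perturbations preserves their joint law with $\xi$, for a possibly random $\Delta$, then $\operatorname{range}\Delta\subseteq\mathcal S_\epsilon$. Appendix B proves this. Appendix C compares (5) with a posterior that uses the true $\mu$, and deduces from rigidity that this posterior concentrates at $\Theta$. It then shows that the posterior variance controls the error, which justifies the threshold. ∎

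Algorithm 1 does not use $\epsilon$, $\mu$, $\mathcal R$ or $\mathcal S_\epsilon$. When the probing energy diverges, a much simpler estimator is enough. Put $W_n=\sum_{t=1}^n\sigma_t^2$.

**Theorem 4.** *Let Assumptions 1–3 hold, and let the probing be (2) with $0<\epsilon\le1$. Let $\ell_j$ be the first $n$ with $W_n\ge2^j$, and let $\tilde\Theta_j$ be the ordinary least-squares estimate from $(y_t,z_t)_{1\le t\le\ell_j}$. Almost surely, $\tilde\Theta_j$ is unique for large $j$ and*
$$\|\tilde\Theta_j-\Theta\|=O(j\,2^{-j/2}).$$
*Consequently, thresholding its entries at $2^{-j/4}$ gives the exact support for all large $j$.*

*Proof.* We normalize the regressors in $\mathcal R$ and in $\mathcal R^\perp$ separately and apply second-moment bounds. See Appendix D. ∎

At time $n$, the latest of these estimates has error $O(n^{-(1-\epsilon)/2}\log n)$ for $\epsilon<1$, and $O(\log\log n/\sqrt{\log n})$ for $\epsilon=1$.

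## V. Examples

**Devices and households.** In Example 1, let $G$ be stable and $B=I$, with at least one player of each kind. Let the household errors be independent, with a common nondegenerate law satisfying Assumption 2. Then $\mathcal R$ is spanned by the household coordinates, and Corollary 1(b) applies.

Consider the density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$, with $\beta>0$. Such endpoint singularities are classical in nonregular estimation [18]. For a small shift $s$, the points within $2s$ of an endpoint contribute order $s^\beta$ to the squared Hellinger distance. The remaining points contribute $O(s^2\int_s^1r^{\beta-3}dr)$. The total is of order $s^\beta$ for $\beta<2$, and it is $O(s^2\log(1/s))$ for $\beta\ge2$. Hence the game is $\epsilon$-recoverable exactly when
$$\epsilon\le\max\{1,2/\beta\}.$$
The table lists some cases of this formula and of Corollary 1.

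| Household error law | Recoverable exactly for |
|---|---|
| Gaussian, or $\beta\ge2$ | $0<\epsilon\le1$ |
| Uniform ($\beta=1$) | $0<\epsilon\le2$ |
| Arcsine ($\beta=1/2$) | $0<\epsilon\le4$ |
| Any law without a density | all $\epsilon>0$ |

With uniform errors, for instance, the signal $u_t=v_t/t$ reveals the whole network. Its total energy is finite, and $\lambda_{\min}(n)$ stays bounded.

**A common shock.** Let $w_t$ be a scalar shock times the all-ones vector $\mathbf 1$. Every $\Delta\in\mathcal K_\epsilon$ has the form $\mathbf 1q^\top$, and its zero diagonal forces $q=0$. Under Assumptions 1–3 the game is therefore recoverable for every $\epsilon>0$, even if the shock is Gaussian. Here the absence of self-interaction supplies the missing information.

## VI. Conclusion

For stable, controllable linear-quadratic network games with i.i.d. zero-mean perturbations of finite fourth moment, the condition $\mathcal K_\epsilon=\{0\}$ decides whether probing power of order $t^{-\epsilon}$ permits consistent recovery. Gaussian probing succeeds whenever any policy with that decay does, and knowledge of the perturbation law is unnecessary. We leave open the optimal convergence rates and efficient computation for $\epsilon>1$, as well as the case of noisy or partial observations.

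## Appendix A: Proof of Theorem 2

We have $\Delta\mathcal R=\{0\}$ and $\operatorname{range}\Delta\subseteq\mathcal R$. Thus $G$ and $G+\theta\Delta$ induce the same maps on $\mathcal R$ and on $\mathbb R^N/\mathcal R$, so they have the same spectrum. Substitution shows that $x^*$ is the equilibrium of each game.

Let $0<|\theta|\le1$, and put $d_t=\theta\Delta(x_t-x^*)\in\mathcal S_\epsilon$. Condition on the auxiliary randomness and on $x_0,\dots,x_t$. Under $\mathbb P_0$ the law of $x_{t+1}$ is then a translate of $\mu$, and under $\mathbb P_\theta$ it is translated further by $d_t$.

Under $\mathbb P_0$ we have $d_t=\theta\Delta\chi_t$. By (3) and Lemma 2,
$$\mathbb E_0h(d_t)^2\le\mathbb E_0\big(1+\|\Delta\chi_t\|/\sigma_t\big)^2\,\bar h(|\theta|\sigma_t)^2\le C\bar h(|\theta|\sigma_t)^2 .$$
Monotonicity of $\bar h$, the equality $\sigma_0=\sigma_1$ and the substitution $s=|\theta|t^{-\epsilon/2}$ give
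$$\mathbb E_0\sum_{t\ge0}h(d_t)^2\le C\int_0^\infty\bar h(|\theta|t^{-\epsilon/2})^2dt\le C|\theta|^{2/\epsilon}. \tag{6}$$

We finish with a stopping argument familiar from the theory of Hellinger processes [19]. For $\delta\in(0,1]$, let $\tau$ be the first $t$ with $\sum_{j\le t}h(d_j)^2>\delta$. Let $\mathbb P'$ be the law that applies the extra shift $d_t$ only for $t<\tau$.

The affinity of two laws is $1-H^2/2$. The transitions of $\mathbb P_0$ and $\mathbb P'$ have conditional affinities
$$\pi_t=1-\tfrac12h(d_t)^2\mathbf 1_{\{t<\tau\}},$$
and $\prod_t\pi_t\ge1-\delta/2$ on every path. Up to time $n$, the affinity of the two joint laws equals the expectation of $\prod_{t<n}\pi_t$ under the law whose transitions are the normalized geometric means of the two transitions. It is therefore at least $1-\delta/2$. Letting $n\to\infty$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P')\le\sqrt\delta$.

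The laws $\mathbb P'$ and $\mathbb P_\theta$ agree on $\{\tau=\infty\}$. Hence
$$\mathrm{TV}(\mathbb P',\mathbb P_\theta)\le\mathbb P'(\tau<\infty)\le\mathbb P_0(\tau<\infty)+\sqrt\delta .$$
By (6) and Markov's inequality,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le2\sqrt\delta+C|\theta|^{2/\epsilon}/\delta .$$
Take $\delta=|\theta|^{4/(3\epsilon)}$. ∎

## Appendix B: A Rigidity Property

Assumptions 1–3 and the probing signal (2) are in force in Appendices B–D.

Let $\mathcal V\ne\{0\}$ be a subspace of $\mathbb R^N$. Let $w\sim\mu$, and let $Z$ be an independent standard Gaussian vector in $\mathcal V$. For $s>0$, fix a Borel function $\psi_s:\mathbb R^N\to\mathcal V$ with $\psi_s(w+sZ)=\mathbb E[Z\mid w+sZ]$. Define
$$J(s)=\mathbb E[\psi_s(w+sZ)\psi_s(w+sZ)^\top]=\mathbb E[\psi_s(w+sZ)Z^\top].$$
Then $0\preceq J(s)\preceq I$. The matrix $s^{-2}J(s)$ is a Fisher information after Gaussian smoothing, a tool used for location estimation in [13], [20]. We smooth only along $\mathcal V$.

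**Lemma 3.** *If $\sum_t\operatorname{tr}J(\kappa\sigma_t)<\infty$ for some $\kappa>0$, then $\mathcal V\subseteq\mathcal S_\epsilon$.*

*Proof.* We use two classical facts [21]. Let $X$ have finite second moment, and let $g_s$ be the density of $X+sZ$. The Fisher information $\mathcal I(g_s)=\int\|\nabla g_s\|^2/g_s$ is nonincreasing in $s$. The differential entropy satisfies de Bruijn's identity $\frac{d}{ds}\operatorname{Ent}(g_s)=s\,\mathcal I(g_s)$.

Apply these facts to the $\mathcal V$-component of $w$, conditionally on its $\mathcal V^\perp$-component. Differentiating the Gaussian kernel gives $\psi_s=-s\nabla\log g_s$. Thus $s^{-2}\operatorname{tr}J(s)$ is the average of the conditional Fisher informations, and it is nonincreasing.

For $t\ge1$ and $r\in[\kappa\sigma_{t+1},\kappa\sigma_t]$, it follows that $\operatorname{tr}J(r)\le2^\epsilon\operatorname{tr}J(\kappa\sigma_{t+1})$. The hypothesis, the substitution $r=\kappa t^{-\epsilon/2}$ and the boundedness of $J$ now give
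$$\int_0^1\operatorname{tr}J(r)\,r^{-1-2/\epsilon}dr<\infty. \tag{7}$$
In particular, $\Phi(s)=\int_0^sr^{-1}\operatorname{tr}J(r)\,dr$ is finite and continuous.

Let $\mu^r$ be the law of $w+rZ$. For $r,b>0$, put $s=(r^2+b^2)^{1/2}$. Conditionally as above, $g_s$ is the average of $g_r(\cdot-bZ)$ over $Z$. Hence
$$\mathbb E_Z\,\mathrm{KL}\big(g_r(\cdot-bZ)\,\|\,g_s\big)=\operatorname{Ent}(g_s)-\operatorname{Ent}(g_r).$$
Average over the $\mathcal V^\perp$-component, and use $H^2\le\mathrm{KL}$ and de Bruijn's identity. This yields
$$\mathbb E_ZH(\mu^r+bZ,\mu^s)^2\le\Phi(s).$$
Let $Z'$ be an independent copy of $Z$, and put $U=Z-Z'$. The triangle inequality gives $\mathbb E\,H(\mu^r,\mu^r+bU)^2\le4\Phi(s)$. Let $r\to0$. By lower semicontinuity and Fatou's lemma,
$$\mathbb E\,h(bU)^2\le4\Phi(b).$$

For a unit vector $a\in\mathcal V$, we have $h(ba)\le h(b(a+U))+h(bU)$. The likelihood ratio of $a+U$ with respect to $U$ has second moment $e^{1/2}$. Taking expectations and applying the Cauchy–Schwarz inequality gives $h(ba)^2\le C\Phi(b)$. By Fubini's theorem and (7),
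$$\int_0^1\frac{h(ba)^2}{b^{1+2/\epsilon}}\,db\le C\int_0^1\frac{\operatorname{tr}J(r)}{r}\int_r^1\frac{db}{b^{1+2/\epsilon}}\,dr<\infty .$$
Thus $a\in\mathcal S_\epsilon$. ∎

**Lemma 4.** *On any extension of the probability space, let $\Delta:\mathcal R^\perp\to\mathbb R^N$ be a random linear map, which may depend on $\xi$ and $w$. Put $w'_{t+1}=w_{t+1}+\Delta\xi_t$. If $(\xi_t,w'_{t+1})_{t\ge1}$ has the same law as $(\xi_t,w_{t+1})_{t\ge1}$, then $\operatorname{range}\Delta\subseteq\mathcal S_\epsilon$ almost surely.*

*Proof.* Fix an integer $L\ge1$, and let $\Omega_L=\{\|\Delta\|\le L\}$. Choose a deterministic subspace $\mathcal V$ of least dimension such that $\operatorname{range}\Delta\subseteq\mathcal V$ almost surely on $\Omega_L$. It suffices to prove $\mathcal V\subseteq\mathcal S_\epsilon$. We may assume $\mathcal V\ne\{0\}$, and we define $\psi_s$ and $J$ for this $\mathcal V$.

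*Step 1: a family of statistics.* By Lemma 2, there is $\kappa>0$ such that, for $t>N$, the Gaussian vectors $\zeta_t=\xi_t/(\kappa\sigma_t)$ have bounded means and covariances between $4I$ and $CI$. Their densities on $\mathcal R^\perp$ therefore satisfy $q_t(\zeta)\ge ce^{-\|\zeta\|^2/4}$. Let $\gamma$ be the standard Gaussian density on $\mathcal R^\perp$. Then
$$\omega_t(\zeta):=\gamma(\zeta)/q_t(\zeta)\le Ce^{-\|\zeta\|^2/4}. \tag{8}$$

Put $s_t=2L\kappa\sigma_t$. Let $\mathcal B$ be the ball of linear maps $E:\mathcal R^\perp\to\mathcal V$ with $\|E\|\le1/2$. For $E\in\mathcal B$, let $\phi_E$ be the density of $\mathcal N(0,I-EE^\top)$ on $\mathcal V$. Its covariance lies between $\frac34I$ and $I$. Define
$$T_t(y,\zeta;E)=\omega_t(\zeta)\Big(\int_{\mathcal V}\psi_{s_t}(y+s_tx)\,\phi_E(x)\,dx\Big)\zeta^\top .$$
For $i\in\{0,1\}$, set
$$\begin{aligned}X_t^i(E)&=T_t(w_{t+1}+i\,s_tE\zeta_t,\zeta_t;E)\\&=\omega_t(\zeta_t)\Big(\int_{\mathcal V}\psi_{s_t}(w_{t+1}+s_tx)\,\phi_E(x-iE\zeta_t)\,dx\Big)\zeta_t^\top .\end{aligned} \tag{9}$$

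In expectations, the weight $\omega_t$ replaces $\zeta_t$ by a standard Gaussian vector $\zeta$ independent of $w_{t+1}$. If $x$ is independent with density $\phi_E$, then $Z=E\zeta+x$ is standard Gaussian in $\mathcal V$, and $\mathbb E[\zeta\mid Z]=E^\top Z$. Therefore
$$\mathbb EX_t^0(E)=0,\qquad\mathbb EX_t^1(E)=J(s_t)E. \tag{10}$$

*Step 2: bounds uniform in $E$.* Let $\partial$ be a partial derivative of order $p\ge0$ in the entries of $E$. The formula for the Gaussian density gives, on $\mathcal B$,
$$|\partial[\phi_E(x-iE\zeta)]|\le C_p(1+\|\zeta\|)^{2p}(1+\|x-iE\zeta\|)^{2p}\,\phi_E(x-iE\zeta).$$
For fixed $\zeta$, the right side is $O(e^{-\|x\|^2/3})$ uniformly in $E$. Almost surely, $\psi_{s_t}(w_{t+1}+s_t\,\cdot)$ is square integrable against $\phi_0$. So (9) is smooth in $E$ and may be differentiated under the integral. The Cauchy–Schwarz inequality and (8) yield
$$\|\partial X_t^i(E)\|^2\le C_p\,\omega_t(\zeta_t)\int_{\mathcal V}\|\psi_{s_t}(w_{t+1}+s_tx)\|^2\phi_E(x-iE\zeta_t)\,dx .$$
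The integral $\int\gamma(\zeta)\phi_E(x-iE\zeta)\,d\zeta$ equals $\phi_0(x)$ for $i=1$, and it equals $\phi_E(x)\le C\phi_0(x)$ for $i=0$. Hence
$$\mathbb E\|\partial X_t^i(E)\|^2\le C_p\operatorname{tr}J(s_t). \tag{11}$$

The ball $\mathcal B$ has dimension at most $N^2$. By Sobolev's inequality, $\sup_{\mathcal B}\|F\|^2$ is at most a constant times the sum of $\int_{\mathcal B}\|\partial F\|^2$ over derivatives of order at most $N^2$. Together with (11), this shows that the derivatives of $X_t^i$ have integrable suprema, so derivatives commute with expectations.

Put $F_m=\sum_{t=N+1}^mJ(s_t)$. Apply (4) and (11) to each derivative of the centered sum of the $X_t^i$, and then apply Sobolev's inequality. By (10),
$$\mathbb E\sup_{E\in\mathcal B}\Big\|\sum_{t=N+1}^mX_t^i(E)-i\,F_mE\Big\|^2\le C\operatorname{tr}F_m,\qquad i=0,1. \tag{12}$$

*Step 3: comparison of the two perturbation sequences.* Let $X'_t(E)=T_t(w'_{t+1},\zeta_t;E)$. By equality of laws, $X'$ satisfies (12) with $i=0$. Almost surely on $\Omega_L$, the map $E=\Delta/(2L)$ lies in $\mathcal B$ and $w'_{t+1}=w_{t+1}+s_tE\zeta_t$. For this $E$ we have $X'_t(E)=X_t^1(E)$. Comparing the two uniform bounds gives
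$$\mathbb E\big[\mathbf 1_{\Omega_L}\|F_m\Delta\|^2\big]\le C\operatorname{tr}F_m .$$

Suppose that $\operatorname{tr}F_m\to\infty$. Let $a_m\in\mathcal V$ be a unit eigenvector for the largest eigenvalue of $F_m$, which is at least $\operatorname{tr}F_m/N$. Then
$$\mathbb E\big[\mathbf 1_{\Omega_L}\|a_m^\top\Delta\|^2\big]\le C/\operatorname{tr}F_m\to0 .$$
A limit point $a\in\mathcal V$ of the $a_m$ is a deterministic unit vector with $a^\top\Delta=0$ almost surely on $\Omega_L$. This contradicts the minimality of $\mathcal V$. Hence $\sum_t\operatorname{tr}J(s_t)<\infty$, and Lemma 3 gives $\mathcal V\subseteq\mathcal S_\epsilon$. ∎

## Appendix C: Proof of Theorem 3

Call a random sequence *negligible* if it is almost surely $O(e^{-ck^2})$ for some $c>0$. Multiplication by $k^{Ck}$ preserves this property. Put $\bar\epsilon=\min\{\epsilon,1\}/2$. By Markov's inequality and the Borel–Cantelli lemma, a sequence with expected norm $O(k^Cn_k^{-\bar\epsilon})$ is negligible.

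*Step 1: the preliminary estimates.* Let $\Sigma_\infty=\sum_{j\ge0}G^j\Sigma(G^j)^\top$, whose range is $\mathcal R$. Set
$$M=\begin{bmatrix}1&x^{*\top}\\x^*&x^*x^{*\top}+\Sigma_\infty\end{bmatrix}.$$
For $t>s$, the vector $\eta_t-G^{t-s}\eta_s$ is centered and independent of $\eta_s$. By the fourth-moment assumption, the entries of $\eta_t$ and of $\eta_t\eta_t^\top$ have geometrically decaying autocovariances. Their averages over $t\le n$ are thus within $O(n^{-1/2})$ in $L^2$ of $0$ and $\Sigma_\infty$, respectively.

By Lemma 2, the averaged terms containing $\chi_t$ have expected norm $O(n^{-1}\sum_{t=1}^n\sigma_t)=O(n^{-\bar\epsilon})$. The terms $w_{t+1}z_t^\top$ are martingale differences with bounded second moments. Consequently,
$$\mathbb E\Big\|\frac1n\sum_{t=1}^nz_tz_t^\top-M\Big\|+\mathbb E\Big\|\frac1n\sum_{t=1}^nw_{t+1}z_t^\top\Big\|+\frac1n\sum_{t=1}^n\mathbb E\|\xi_t\|\le Cn^{-\bar\epsilon}. \tag{13}$$

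Define $\mathcal M\Gamma=\Pi(\Gamma M)$ on $\mathcal T$. For $\Gamma=[a,\Delta]$,
$$\langle\Gamma,\mathcal M\Gamma\rangle=\|a+\Delta x^*\|^2+\operatorname{tr}(\Delta\Sigma_\infty\Delta^\top).$$
So the kernel of $\mathcal M$ is
$$\mathcal L=\{[-\Delta x^*,\Delta]:\operatorname{diag}\Delta=0,\ \Delta\mathcal R=\{0\}\}.$$
Write $\Delta_E$ for the interaction block of $E\in\mathcal L$. Then
$$Ez_t=\Delta_E\,\xi_t,\qquad E\in\mathcal L. \tag{14}$$

Let $P$ be the orthogonal projection of $\mathcal T$ onto $\mathcal L$, and let $\Theta^0=\Theta-P\Theta$. By (13), $\mathcal M_k-\mathcal M$ is negligible. For large $k$, the cutoff $1/k$ therefore separates the eigenvalues of $\mathcal M_k$ that tend to zero from the others. The spectral gap of $\mathcal M$ gives $\|\hat P_k-P\|=O(\|\mathcal M_k-\mathcal M\|)$. The normal equations give
$$\|\hat\Theta_k^0-(\Theta-\hat P_k\Theta)\|\le k\,\Big\|\frac1{n_k}\sum_{t=1}^{n_k}w_{t+1}z_t^\top\Big\| .$$
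Hence $\hat P_k-P$ and $\hat\Theta_k^0-\Theta^0$ are negligible. If $\mathcal L=\{0\}$, then eventually $\hat m_k=\hat\Theta_k^0$ and $\hat V_k=0$, and the theorem follows. From now on, assume $\mathcal L\ne\{0\}$.

Let $f_k=\mu*\varphi_k$. The functions $\varphi_k$, $f_k$ and $\hat f_k$ are bounded by $k^N$ and are $k^{N+1}$-Lipschitz. The residuals satisfy
$$y_t-\hat\Theta_k^0z_t-w_{t+1}=(\Theta^0-\hat\Theta_k^0)z_t+\Delta_{P\Theta}\,\xi_t .$$
By (13), the average norm of this difference over $t\le n_k$ is negligible. Also, the empirical characteristic function of $n$ i.i.d. vectors has root-mean-square error at most $n^{-1/2}$ at each frequency. Fourier inversion therefore gives
$$\mathbb E\sup_x\Big|\frac1{n_k}\sum_{t=1}^{n_k}\varphi_k(x-w_{t+1})-f_k(x)\Big|\le Ck^Nn_k^{-1/2}.$$
It follows that $\sup_x|\hat f_k(x)-f_k(x)|$ is negligible.

*Step 2: comparison with a known-law posterior.* For $E\in\mathcal L$, define
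$$\Lambda_k(E)=\prod_{t=1}^kf_k\big(w_{t+1}+D_t(k^{-2})-Ez_t\big).$$
Replacing $(\hat f_k,\hat\Theta_k^0,\hat P_k)$ by $(f_k,\Theta^0,P)$ turns (5) into $e^{-\|Z\|}\Lambda_k(PZ-P\Theta)$. Let $m_k$ and $V_k$ be the resulting mean and variance of $\Theta^0+PZ$.

Since $\sum_t\mathbb E\|z_t\|^2/t^2<\infty$, we have $\max_{t\le k}\|z_t\|=O(k)$ almost surely. Change one factor at a time and use Step 1. This shows that the product in (5) differs from $\Lambda_k(PZ-P\Theta)$ by at most a negligible sequence times $1+\|Z\|$. Hence the unnormalized moments of orders $0$, $1$ and $2$ in the two constructions differ negligibly. Each of them is $O(k^{Nk})$.

It remains to bound the normalizing constant from below. The vector $X=w_{t+1}+D_t(k^{-2})$ has density $f_k$ and bounded second moment. Therefore
$$\mathbb P\big(f_k(X)\le2k^{-2N-4}\big)\le\mathbb P(\|X\|>k^2)+Ck^{2N}k^{-2N-4}\le Ck^{-4}.$$
By a union bound and Borel–Cantelli, all $k$ factors of $\Lambda_k(0)$ eventually exceed $2k^{-2N-4}$. The Lipschitz bound then gives, for large $k$,
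$$\Lambda_k(E)\ge k^{-(2N+4)k}\qquad\text{whenever }\|E\|\le k^{-3N-7}.$$
Integrating over the ball $\|Z-\Theta\|\le k^{-3N-7}$ shows that the normalizing constant is eventually at least $k^{-Ck}$. Thus
$$\hat m_k-m_k\quad\text{and}\quad\hat V_k-V_k\quad\text{are negligible.} \tag{15}$$

*Step 3: concentration at every parameter.* We use Doob's martingale argument for posterior consistency [22]. On its own it covers only almost every parameter. The exponential prior will remove the exceptional set.

Let $p$ be the density on $\mathcal L$ of $PZ$ when $Z$ has density proportional to $e^{-\|Z\|}$. It is positive, has all moments, and satisfies $p(a+a')\le e^{\|a'\|}p(a)$. For $a\in\mathcal L$, define a probability measure on $\mathcal L$ by
$$\nu_k^a(dE)\propto\Lambda_k(E)\,p(a+E)\,dE .$$
Let
$$U_k^a=\int\|E\|^2\,\nu_k^a(dE),\qquad V_k^a=\min_{E'}\int\|E-E'\|^2\,\nu_k^a(dE)>0 .$$
The measure $\nu_k^{P\Theta}$ has mean $m_k-\Theta$ and variance $V_k$.

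For all $a,a'$ and $k$, we have $\nu_k^a\le e^{2\|a-a'\|}\nu_k^{a'}$. The event
$$U_k^a\to0\quad\text{and}\quad U_k^a=O\big((V_k^a)^{1/2}\big) \tag{16}$$
is therefore the same for every $a\in\mathcal L$. To prove that it has probability one, we may replace $a$ by a random element $A$ with density $p$, independent of everything else.

Keep the process $\xi$ of the true game, and introduce the auxiliary observations $Y_t=\Delta_A\xi_t+w_{t+1}$. Let $\mathcal F_k$ be generated by the whole sequence $\xi$ and by the variables $Y_t+D_t(s)$ with $1\le t\le k$ and $s\ge k^{-2}$. These $\sigma$-fields increase, and every $Y_t$ is measurable with respect to their limit. The Brownian increments after time $k^{-2}$ are independent of $A$, $\xi$, $w$ and the values $D_t(k^{-2})$. By Bayes' rule and (14), the conditional density of $A$ given $\mathcal F_k$ is proportional, at the point $a$, to
$$p(a)\prod_{t=1}^kf_k\big(Y_t+D_t(k^{-2})-\Delta_a\xi_t\big)=p(a)\,\Lambda_k(a-A).$$
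Put $\bar A_k=\mathbb E[A\mid\mathcal F_k]$. Then $V_k^A$ is the conditional variance of $A$, and
$$U_k^A=V_k^A+\|\bar A_k-A\|^2. \tag{17}$$

Let $A'$ be a conditionally independent copy of $A$ given the entire sequences $(\xi,Y)$. Set
$$w'_{t+1}=Y_t-\Delta_{A'}\xi_t=w_{t+1}+\Delta_{A-A'}\,\xi_t .$$
Since $(A',\xi,Y)$ has the law of $(A,\xi,Y)$, the pair $(\xi,w')$ has the law of $(\xi,w)$. By Lemma 4, $\Delta_{A-A'}$ maps $\mathcal R^\perp$ into $\mathcal S_\epsilon$. It also vanishes on $\mathcal R$ and has zero diagonal, so it lies in $\mathcal K_\epsilon=\{0\}$. Thus $A=A'$ almost surely, which means that $A$ is almost surely a function of $(\xi,Y)$. Martingale convergence, applied to $A$ and to $\|A\|^2$, gives $\bar A_k\to A$ and $V_k^A\to0$ almost surely.

Let $\tau_j$ be the first $k$ with $V_k^A\le4^{-j}$. This is an almost surely finite stopping time, and
$$\mathbb E\|A-\bar A_{\tau_j}\|^2=\mathbb EV_{\tau_j}^A\le4^{-j}.$$
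Doob's $L^2$ maximal inequality and the triangle inequality give
$$\mathbb E\sup_{k\ge\tau_j}\|\bar A_k-A\|^2\le9\cdot4^{-j}.$$
By Markov's inequality and Borel–Cantelli, this supremum is almost surely at most $2^{-j}$ for all large $j$. Given a large $k$, choose $j$ with $4^{-j-1}<V_k^A\le4^{-j}$. Then $k\ge\tau_j$, so
$$\|\bar A_k-A\|^2\le2^{-j}<2(V_k^A)^{1/2}.$$
Together with (17), this proves that (16) holds almost surely.

*Step 4: exact support recovery.* Take $a=P\Theta$ in (16). We obtain $V_k\to0$ and $\|m_k-\Theta\|=O(V_k^{1/4})$. By (15), almost surely $\hat V_k\to0$ and
$$\|\hat m_k-\Theta\|=O\big(\hat V_k^{1/4}+e^{-ck^2}\big)=o\big(\hat V_k^{1/8}+1/k\big).$$
The threshold tends to zero and eventually exceeds the error in every entry. For all large $k$, it therefore removes each zero entry of $G$ and keeps each nonzero entry. The retained entries converge to their true values. ∎

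## Appendix D: Proof of Theorem 4

Least squares is equivariant under a fixed invertible change of regressors. We may therefore use
$$\tilde z_t=\big(1,\ \eta_t+(I-Q)\chi_t,\ \xi_t\big)\in\mathbb R\times\mathcal R\times\mathcal R^\perp .$$
Divide the first two components by $\sqrt n$ and the last by $\sqrt{W_n}$. Let $\mathbf S_n$ be the information matrix of these normalized regressors. Blocks of dimension zero are omitted.

By (13), the block of $\mathbf S_n$ for the first two components is within $O(n^{-\bar\epsilon})$ in mean of the positive definite matrix $\operatorname{diag}(1,\Sigma_\infty|_{\mathcal R})$.

By Lemma 2, the last diagonal block has expectation at least $cI$ for large $n$. Gaussianity gives $\mathbb E\|\xi_t\|^4\le C\sigma_t^4\le C\sigma_t^2$. By (4), this block is within $O(W_n^{-1/2})$ of its expectation in $L^2$.

For the off-diagonal block, we have
$$\mathbb E\Big\|\sum_{t=1}^n\xi_t\Big\|^2\le CW_n,\qquad\mathbb E\Big\|\sum_{t=1}^n\eta_t\xi_t^\top\Big\|^2\le CW_n,\qquad\mathbb E\Big\|\sum_{t=1}^n\chi_t\xi_t^\top\Big\|\le CW_n .$$
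The first bound follows from (4) and $\|\mathbb E\xi_t\|\le C\varrho^t$. For the second, independence of $\eta$ and $\xi$ bounds the left side by $C\sum_{s,t\le n}\varrho^{|t-s|}\sigma_s\sigma_t$. The third follows from Lemma 2. The normalized off-diagonal block thus has expected norm $O(\sqrt{W_n/n})=O(n^{-\bar\epsilon/2})$.

Since $\ell_j\ge W_{\ell_j}\ge2^j$, all these errors are summable along $n=\ell_j$. Hence $\mathbf S_{\ell_j}\succeq cI$ for all large $j$, almost surely.

With the same normalization, the martingale sum $\sum_{t=1}^n\tilde z_tw_{t+1}^\top$ has bounded second moment. By Chebyshev's inequality and Borel–Cantelli, it is almost surely $O(j)$ at $n=\ell_j$. Undoing the normalization in the normal equations gives
$$\|\tilde\Theta_j-\Theta\|=O\big(j\,W_{\ell_j}^{-1/2}\big)=O(j\,2^{-j/2}).$$
This error is $o(2^{-j/4})$, which proves the statement on the support. ∎
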